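# SHARP LOWER ERROR BOUNDS FOR THE REGULARIZATION OF A UNILATERAL OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the duality-based *a posteriori* estimator $\eta_\varepsilon$ for the regularized obstacle problem can exceed the energy error $E_\varepsilon$. We treat the piecewise quadratic regularizations, with boundary values strictly above the obstacle. For any $F=f-\Delta\psi\in L^2$, we show that $E_\varepsilon=O(\varepsilon^\alpha)$ if and only if $\eta_\varepsilon=O(\varepsilon^\alpha)$, although the best power bound at a single $\varepsilon$ is $E_\varepsilon\ge c\,\eta_\varepsilon^2$. If $F$ is Lipschitz and bounded below by a positive constant, then $E_\varepsilon\ge c\,\eta_\varepsilon^{7/3}/\varepsilon$ for small $\varepsilon$, in every dimension and with no assumption on the free boundary. Up to a constant, this bound is attained on an annulus with $f=1$, $\psi=0$ and boundary values depending on $\varepsilon$.

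**Mathematics Subject Classification.** 35J86, 65N15.

**Keywords and phrases.** Regularization, obstacle, *a posteriori* estimate, efficiency.

## 1. Introduction

Fix a smooth bounded domain $\Omega\subset\mathbb R^n$ and data $\psi\in H^1(\Omega)$, $g\in H^{1/2}(\partial\Omega)$, $f\in H^{-1}(\Omega)$ such that

$$F=f-\Delta\psi\in L^2(\Omega),\qquad g-\psi\ge\delta>0\ \text{ on }\partial\Omega. \tag{1}$$

The solution $u$ of the obstacle problem minimizes $\frac12\int_\Omega|\nabla (v-\psi)|^2+\int_\Omega Fv$ among the functions $v\ge\psi$ equal to $g$ on $\partial\Omega$. Addou, Mermri and Zahi [1] approximate it by the solution of

$$\Delta(u_\varepsilon-\psi)=F^+\phi_\varepsilon'(u_\varepsilon-\psi)+\min\{F,0\}\ \text{ in }\Omega,\qquad u_\varepsilon=g\ \text{ on }\partial\Omega. \tag{2}$$

We take $\phi_\varepsilon'(t)=\min\{1,t^+/\varepsilon\}$, which corresponds to their choices c1 and c2. Writing $\|\cdot\|$ for the norm of $L^2(\Omega)$, we set

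$$E_\varepsilon=\|\nabla(u_\varepsilon-u)\|,\qquad \eta_\varepsilon^2=\int_{\{0\le u_\varepsilon-\psi\le\varepsilon\}}F^+(u_\varepsilon-\psi)\Big(1-\frac{u_\varepsilon-\psi}{\varepsilon}\Big)dx .$$

The *a posteriori* estimate of [1], applied after subtracting the obstacle, is $\frac12E_\varepsilon^2\le\eta_\varepsilon^2$. Our purpose is to find out how much this inequality can lose. The estimator is called *efficient* if $\eta_\varepsilon\le CE_\varepsilon$ for small $\varepsilon$.

Under (1) alone, Theorem 1 gives, for $\varepsilon\le\delta/2$,

$$c\,\eta_\varepsilon^2\le E_\varepsilon\le\eta_\varepsilon\le C\sum_{j\ge-1}2^{j/2}E_{2^{-j}\varepsilon},$$

where $C$ is an absolute constant. Thus the estimator detects every order of convergence. Theorem 2 shows, with one continuous $f$, that the exponents $2$ and $j/2$ are optimal.

If $F$ is Lipschitz and bounded below by a positive constant, Theorem 3 gives, for small $\varepsilon$,

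$$E_\varepsilon\ge c\,\eta_\varepsilon^{7/3}/\varepsilon,\qquad \eta_\varepsilon\le C\varepsilon^{-1/7}(E_\varepsilon+E_{2\varepsilon}),$$

uniformly in the boundary values satisfying (1). By Theorem 4, both uniform bounds are sharp already for $f=1$, $\psi=0$. For fixed data in this class, the estimator is efficient when the contact set has positive measure (Corollary 2). For $n\ge2$ it need not be efficient otherwise (Theorem 5).

The estimator originates with Huang, Han and Zhou [7], who treat $f=1$, $\psi=0$. Equation (2) is the classical bounded penalization [8, 12]. Duality gaps are known to equal an enlarged error containing complementarity terms; see Repin and Valdman [11] and Bartels and Kaltenbach [3]. The first equality in (5) below is an identity of this kind. Two-sided estimates for discretization errors, such as [2, 13], include an error in the multiplier. Here the $H^{-1}$ error of the multiplier equals $E_\varepsilon$, so the question is whether $E_\varepsilon$ controls the complementarity terms. We know of no earlier answer for this estimator. Theorem 1 is in the spirit of converse results for Tikhonov regularization [10], and the proof of Theorem 3 uses two arguments of Caffarelli [4, 5].

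## 2. Formulation and first properties of the estimator

We use the notation

$$U=u-\psi,\quad U_\varepsilon=u_\varepsilon-\psi,\quad e_\varepsilon=u_\varepsilon-u,\quad z_\varepsilon=1-\phi_\varepsilon'(U_\varepsilon),$$
$$\Lambda=\{U=0\},\qquad P=\{U>0\},\qquad d\mu=F^+dx .$$

The index $\varepsilon$ is dropped when no confusion is possible.

By the Lewy–Stampacchia inequality [12], the multiplier $F-\Delta U$ lies between $0$ and $F^+$. It vanishes a.e. on $P$. Since $U\in H^2_{\rm loc}$, we also have $\Delta U=0$ a.e. on $\Lambda$. Hence

$$\Delta U=F-F^+\chi_\Lambda,\qquad \Delta U_\varepsilon=F-F^+z_\varepsilon, \tag{3}$$

and therefore

$$\int_\Omega\nabla e_\varepsilon\cdot\nabla v=\int_\Omega(z_\varepsilon-\chi_\Lambda)\,v\,d\mu\qquad\forall v\in H^1_0(\Omega). \tag{4}$$

We put

$$R_\varepsilon=\int_\Lambda e_\varepsilon\,d\mu,\qquad \Phi_\varepsilon=\int_\Omega(z_\varepsilon-\chi_\Lambda)\,d\mu .$$

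Part (a) of the next lemma is classical.

**Lemma 1.** *Let $0<\varepsilon\le\delta$.*

(a) *We have $0\le e\le\varepsilon$. Hence $z=(1-U_\varepsilon/\varepsilon)^+\in H^1_0(\Omega)$, and $z-\chi_\Lambda$ vanishes outside $\{U\le\varepsilon\}$.*

(b) *We have $\Phi\ge0$, and $z_\varepsilon\to\chi_\Lambda$ in $L^1(\mu)$ as $\varepsilon\to0$.*

(c) *The estimator satisfies*

$$E^2+R+\int Uz\,d\mu=\eta^2=\varepsilon\int z(1-z)\,d\mu\le\varepsilon\int_Pz\,d\mu+R=2R+\varepsilon\Phi. \tag{5}$$

(d) *If $h\ge0$ is continuous and piecewise $C^1$ on $[0,1]$, with $h(0)=0$, then*

$$\varepsilon\int h'(z)|\nabla z|^2dx\le\int h(z)(1-z)\,d\mu, \tag{6}$$

*with equality when $F\ge0$. In particular, $\varepsilon\|\nabla z\|\le\eta$.*

*Proof.* (a) We have $z\ge\chi_\Lambda$ on $\{e\le0\}$ and $z=0$ on $\{e>\varepsilon\}$. Take $v=\min\{e,0\}$ and $v=(e-\varepsilon)^+$ in (4).

(b) Taking $v=\min\{1,e/t\}$ and letting $t\downarrow0$ gives $\int_{\{e>0\}}(z-\chi_\Lambda)\,d\mu\ge0$. The integrand is nonnegative on $\{e=0\}$, so $\Phi\ge0$. Consequently

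$$\|z-\chi_\Lambda\|_{L^1(\mu)}\le2\int_Pz\,d\mu\le2\mu(\{0<U<\varepsilon\})\to0 .$$

(c) We have $\eta^2=\int(U+e)z\,d\mu$, while (4) gives $E^2=\int ez\,d\mu-R$. The other relations follow from $U_\varepsilon z=\varepsilon z(1-z)$ and from $e=\varepsilon(1-z)$ on $\Lambda$.

(d) Multiply $\Delta U_\varepsilon\le F^+(1-z)$ by $h(z)\in H_0^1(\Omega)$ and integrate by parts. □

It follows that $E_\varepsilon^2\le\eta_\varepsilon^2\le\varepsilon\mu(\Omega)$.

The bound displayed in [1] for $\psi\ge0$ equals $\eta_\varepsilon^2+\int\psi z_\varepsilon\,d\mu$. Its limit is $\int_\Lambda\psi\,d\mu$, which need not be zero. This is why we subtract the obstacle first.

For $2\varepsilon\le\delta$ we shall use the cut-off function

$$\zeta_\varepsilon=\min\{1,\ (8z_{2\varepsilon}-1)^++2e_{2\varepsilon}/\varepsilon\}\in H^1_0(\Omega).$$

If $U\le\varepsilon$ and $e_{2\varepsilon}<\varepsilon/2$, then $z_{2\varepsilon}>1/4$. Therefore

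$$\zeta_\varepsilon=1\text{ on }\{U\le\varepsilon\},\qquad \|\nabla\zeta_\varepsilon\|\le8\|\nabla z_{2\varepsilon}\|_{L^2(\{z_{2\varepsilon}>1/8\})}+2E_{2\varepsilon}/\varepsilon. \tag{7}$$

## 3. Lower error estimates for a general right-hand side

**Theorem 1.** *Assume (1) and let $0<\varepsilon\le\delta/2$. If $C_\Omega$ is the Poincaré constant of $\Omega$, then*

$$\eta_\varepsilon^2\le\Big(2C_\Omega\|F^+\|+\sqrt{2\varepsilon\mu(\Omega)}\Big)E_\varepsilon. \tag{8}$$

*Moreover, there is an absolute constant $C$ such that*

$$\eta_\varepsilon\le C\sum_{j\ge-1}2^{j/2}E_{2^{-j}\varepsilon}. \tag{9}$$

*Proof.* Let $v=\min\{\varepsilon,(2\varepsilon-U)^+\}\in H^1_0(\Omega)$. By (3),

$$\|\nabla v\|^2\le\int_{\{U<2\varepsilon\}}|\nabla U|^2=\int(2\varepsilon-U)^+\Delta U\le2\varepsilon\mu(\Omega).$$

By (4), $\varepsilon\Phi\le E\|\nabla v\|$. Since $R\le C_\Omega\|F^+\|E$, (8) follows from (5).

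To prove (9), define for $0<s\le\delta$

$$a(s)=\frac{\eta_s}{\sqrt s},\quad b(s)=\frac{E_s}{\sqrt s},\quad B(s)=\sum_{j\ge0}b(2^{-j}s),\quad p(s)=\Big(\int z_s^3(1-z_s)\,d\mu\Big)^{1/2}.$$

We must show that $a(\varepsilon)\le CB(2\varepsilon)$, and we may assume $B(2\varepsilon)<\infty$. Write $z=z_s$ and $y=z_{s/2}$. Subtracting the two corresponding equations (4) gives

$$\Big|\int v\,(z-y)\,d\mu\Big|\le\sqrt s\,\|\nabla v\|\,\big(b(s)+b(s/2)\big)\qquad\forall v\in H_0^1(\Omega). \tag{10}$$

*Step 1.* By convexity of $t^3$ and $t^4$ on $[0,1]$,

$$p(s)^2-p(s/2)^2\le\int(3z^2-4y^3)(z-y)\,d\mu .$$

Inequality (6) with $h(t)=t^3$ gives $3s\|z\nabla z\|^2\le p(s)^2$, and similarly at $s/2$. Hence

$$\sqrt s\,\|\nabla(3z^2-4y^3)\|\le C\big(p(s)+p(s/2)\big).$$

Together with (10), this yields $p(s)\le p(s/2)+C(b(s)+b(s/2))$. By Lemma 1(b), $p(s)\to0$ as $s\to0$. Iterating, we obtain $p(s)\le CB(s)$.

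*Step 2.* Let $2s\le\delta$. By (7) and Step 1,

$$\|\nabla\zeta_s\|\le64\|z_{2s}\nabla z_{2s}\|+2E_{2s}/s\le CB(2s)/\sqrt s .$$

Taking $v=\zeta_s$ in (4), we find $\Phi_s\le E_s\|\nabla\zeta_s\|\le CB(2s)^2$.

*Step 3.* By (5),

$$a(s)^2=\Phi_s+\mu(\Lambda)-\int z_s^2\,d\mu .$$

By convexity, (10) and Lemma 1(d),

$$\int(y^2-z^2)\,d\mu\le2\int y(y-z)\,d\mu\le Ca(s/2)\big(b(s)+b(s/2)\big).$$

Let $A=\sup_{j\ge0}a(2^{-j}\varepsilon)$, which is at most $\mu(\Omega)^{1/2}$. Fix $s=2^{-i}\varepsilon$ with $i\ge0$, and sum the last inequality over $s,s/2,s/4,\dots$ By Lemma 1(b), the left-hand sides add up to $\mu(\Lambda)-\int z_s^2d\mu$. As $B(s)\le B(2s)\le B(2\varepsilon)$, we get

$$a(s)^2\le CB(2\varepsilon)^2+CA\,B(2\varepsilon).$$

Taking the supremum over $i$ gives $A\le CB(2\varepsilon)$. □

**Corollary 1.** *Assume (1). For every $\alpha>0$, $E_\varepsilon=O(\varepsilon^\alpha)$ if and only if $\eta_\varepsilon=O(\varepsilon^\alpha)$.*

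*Proof.* For $\alpha\le1/2$ both statements always hold. For $\alpha>1/2$, use $E_\varepsilon\le\eta_\varepsilon$ and sum the geometric series in (9). □

**Remark 1.** The corollary can fail if $g=\psi$ somewhere on $\partial\Omega$. Take $\Omega=(0,1)$, $f=1$, $\psi=0$ and $u=x+x^2/2$. Then $z\le\chi_{(0,\varepsilon)}$ and $e(x)\le E\sqrt x$, so (4) gives $E\le\varepsilon^{3/2}$. Thus $z=1-x/\varepsilon+O(\varepsilon)$ on $(0,\varepsilon)$, and $\eta^2\sim\varepsilon^2/6$.

It also fails for the choice c3 of [1], where $\phi_\varepsilon'(t)=t^+/\sqrt{t^2+\varepsilon^2}$. If $f=1$, $\psi=0$ and $u\ge1$ is smooth on $\overline\Omega$, then $-\Delta e=1-\phi'_\varepsilon(u_\varepsilon)$ is of exact order $\varepsilon^2$. So $E=O(\varepsilon^2)$, whereas the estimator $\big(\int u_\varepsilon(1-\phi_\varepsilon'(u_\varepsilon))\big)^{1/2}$ is of exact order $\varepsilon$.

The next example shows that, along a sequence, the estimator can be essentially the square root of the error.

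**Theorem 2.** *For any $\Omega$ and for $\psi=0$, there exist $f\in C(\overline\Omega)$, a smooth $g>0$ and a sequence $\varepsilon_k\to0$ such that*

$$\eta_{\varepsilon_k}\ge\varepsilon_k^{1/2+1/k},\qquad E_s\le\varepsilon_k^{1-1/k}\quad\text{for all }0<s\le2\varepsilon_k. \tag{11}$$

*Consequently, even with constants depending on the data, (8) fails if $\eta_\varepsilon^2$ is replaced by $\eta_\varepsilon^\gamma$ with $\gamma<2$, and (9) fails if $2^{j/2}$ is replaced by $2^{\beta j}$ with $\beta<1/2$.*

*Proof.* *Construction.* Let $W(y)=\exp(-1/(r^2-|y-y_0|^2))$ in a ball $B(y_0,r)\Subset(0,1)^n$, and $W=0$ elsewhere in the unit cube. Choose $L\ge0$ in $C_c^\infty((0,1)^n\setminus\operatorname{supp}W)$ with

$$\int L=\int(\Delta W)^+=:\omega>0 .$$

Extend $W$ and $L$ periodically.

Fix a ball $B_0=B(x_0,r_0)\Subset\Omega$. Set $W_0=0$ in $\overline{B_0}$ and $W_0=\exp(-1/(|x-x_0|^2-r_0^2))$ outside. For every $\kappa\in(0,1)$,

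$$|\Delta W|\le C_\kappa W^{1-\kappa},\qquad|\Delta W_0|\le C_\kappa W_0^{1-\kappa}\ \text{ in }\Omega. \tag{12}$$

Fix cubes $Q_k$, $k\ge1$, parallel to the axes, whose doubles $2Q_k$ are disjoint and lie in $B_0$. Let $x_k$ be a vertex of $Q_k$, and let $\xi_k\in C_c^\infty(2Q_k)$ equal $1$ on $Q_k$.

Put $\varepsilon_0=1$. We shall choose successively $\varepsilon_k\le\varepsilon_{k-1}/2$ such that the side of $Q_k$ is an integer multiple of $\varepsilon_k$. Define

$$W_k=\varepsilon_{k-1}\varepsilon_k^2\,W\Big(\frac{x-x_k}{\varepsilon_k}\Big)\chi_{Q_k},\qquad L_k=\varepsilon_{k-1}\,L\Big(\frac{x-x_k}{\varepsilon_k}\Big)\chi_{Q_k},$$

$$U=\sum_{k\ge0}W_k\in C^2(\overline\Omega),\qquad\lambda=\sum_{k\ge1}L_k\in C(\overline\Omega),\qquad f=\Delta U+\lambda,\qquad g=W_0|_{\partial\Omega}.$$

Since $U\ge0$, $\lambda\ge0$ and $U\lambda=0$, the function $U$ solves the obstacle problem. Moreover $F^+=(\Delta U)^++\lambda$.

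The function $G_k=(\Delta W_k)^+-L_k$ is bounded independently of $k$ and has mean zero on each cell of side $\varepsilon_k$. Poincaré's inequality on the cells gives $\|G_k\|_{H^{-1}}\le C\varepsilon_k$. Below, the positive constants $C_k$ and $c_k$ do not depend on $\varepsilon_k,\varepsilon_{k+1},\dots$

*The error.* Let $s\le2\varepsilon_k$ and $N(v)=F^+(1-\phi_s'(U+v))-\lambda$. Then $-\Delta e_s=N(e_s)$, and $N$ is pointwise nonincreasing in $v$. Testing with $e_s-v$ gives

$$E_s\le2\|\nabla v\|+\|N(v)\|_{H^{-1}}\qquad\forall v\in H^1_0(\Omega).$$

Take $v=s\xi_k/2-W_k$, so that $\|\nabla v\|\le C_k\varepsilon_k$. There are three regions.

- On $Q_k$ we have $U+v=s/2$, hence $N(v)=G_k/2$.
- On $2Q_k\setminus Q_k$ we have $N(v)=0$.
- Elsewhere $v=0$ and $0\le N(v)\le(\Delta U)^+\chi_{\{U<s\}}$. This is at most $C\varepsilon_k$ on the cubes $Q_j$ with $j>k$. At the remaining points it is at most $C_ks^{1-1/(2k)}$, by (12).

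Therefore

$$E_s\le C_k\varepsilon_k^{1-1/(2k)}. \tag{13}$$

*The estimator.* Let $\varepsilon=\varepsilon_k$ be small. Since $\varepsilon z\ge\varepsilon-U-e$, the last equality in (5) gives

$$2R+\varepsilon\Phi\ge\int(\varepsilon-W_k)(\Delta W_k)^+-\int eG_k\ge\tfrac12\varepsilon\,\varepsilon_{k-1}\omega|Q_k|-C\varepsilon E .$$

Testing (4) with a fixed function equal to $1$ near $\overline{B_0}$ gives $\Phi\le CE$. By (13), we conclude that $\eta^2\ge R\ge c_k\varepsilon_k$ if $\varepsilon_k$ is small enough. Choosing $\varepsilon_k$ smaller still, we obtain (11).

The assertion about (8) follows from (11) and $\eta_\varepsilon\to0$. For (9), choose $\max\{\beta,0\}<\beta'<1/2$. Combining (11) with $E_s\le C\sqrt s$ gives

$$E_s\le C\varepsilon_k^{(1-1/k)(1-2\beta')}s^{\beta'}\qquad(s\le2\varepsilon_k).$$

The modified sum is thus at most $\varepsilon_k^{1-\beta'-o(1)}$, which is $o(\eta_{\varepsilon_k})$. □

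## 4. Lower error estimates for a positive right-hand side

In this section we assume, in addition to (1), that

$$F\ge m>0,\qquad\|F\|_{W^{1,\infty}(\Omega)}\le M. \tag{14}$$

This includes the case $f=1$, $\psi=0$. The positive constants $c$, $C$, and the meaning of "small $\varepsilon$", depend only on $\Omega,m,M,\delta$.

We use the interior gradient, $W^{2,q}$ and Schauder estimates for the Laplacian. We also use Harnack's inequality in the following form [6]: if $v\ge0$ and $|\Delta v|\le M$ in $B(x,4t)$, then

$$\sup_{B(x,3t)}v\le C\Big(\inf_{B(x,3t)}v+Mt^2\Big).$$

The first lemma is Caffarelli's nondegeneracy argument [5].

**Lemma 2.** *Every ball $B(y_0,\varrho)\subset\Omega$ contains a ball of radius $c\varrho$ which lies entirely in $\Lambda$ or entirely in $P$.*

*Proof.* We may suppose that $U(y)>0$ for some $y\in B(y_0,\varrho/4)$. The function $U-m|\cdot-y|^2/(2n)$ is subharmonic in $P$, positive at $y$ and nonpositive on $\Lambda$. Hence $U(y')\ge m\varrho^2/(32n)$ for some $y'\in\partial B(y,\varrho/4)$.

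If $t\le\varrho/8$ and $B(y',t)$ meets $\Lambda$, Harnack's inequality gives $U(y')\le CMt^2$. Thus $B(y',c\varrho)\subset P$ for small $c$. □

Write $V=U_\varepsilon$, so that $\Delta V=F(1-z)$. If $-\Delta\tau=1$ with $\tau\in H^1_0(\Omega)$, the maximum principle gives $V\ge U\ge\delta-M\tau$. Hence, for $\varepsilon\le\delta/2$, the set $\{V\le\varepsilon\}$ lies in a fixed compact set $K\subset\Omega$.

Let $\varepsilon$ be small and $V(x)\le\varepsilon$. Then $V\le C\varepsilon$ in $B(x,3\sqrt\varepsilon)$, and so $|\nabla V|\le C\sqrt\varepsilon$ in $B(x,2\sqrt\varepsilon)$. In the latter ball, $\Delta V$ has Lipschitz constant at most $C/\sqrt\varepsilon$. Schauder's estimate then gives

$$|\nabla V|\le C\sqrt\varepsilon,\qquad|D^2V|\le C\qquad\text{in }B(x,\sqrt\varepsilon). \tag{15}$$

We introduce a transition layer and a local length scale on it:

$$D=\{0<z<3/4\},\qquad r(x)=\big(\varepsilon z(x)+|\nabla V(x)|^2\big)^{1/2}\le C\sqrt\varepsilon\quad(x\in D).$$

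The next two lemmas bound the parts of $D$ where $r$ is large and where it is small.

**Lemma 3.** *For small $\varepsilon$ and all $t>0$,*

$$|\{x\in D:\ r(x)>t\}|\le Ct^{-6}\varepsilon^2E_\varepsilon^2 .$$

*Proof.* Fix $x\in D$ and write $r=r(x)$. Choose a unit vector $\nu$ with $\nabla V(x)=-|\nabla V(x)|\nu$. Let $B'=B(x+2\kappa r\nu,\kappa r)$, where $\kappa\le1/3$ is a small constant. Then $B'\subset B(x,r)\cap B(x,\sqrt\varepsilon)$. For $y\in B'$, (15) gives

$$\varepsilon-V(y)\ge\varepsilon z(x)+\kappa r|\nabla V(x)|-C\kappa^2r^2\ge\kappa r^2/2,$$
$$V(y)\ge\varepsilon/4-C\kappa\varepsilon\ge\varepsilon/8 .$$

Consequently,

$$-\Delta e=Fz\ge cr^2/\varepsilon\ \text{ on }B'\cap P,\qquad \Delta e=F(1-z)\ge m/8\ge cr^2/\varepsilon\ \text{ on }B'\cap\Lambda .$$

By Lemma 2, one of these two inequalities holds a.e. in a whole ball $B''\subset B'$ of radius $cr$. Testing it with a nonnegative bump function on $B''$ gives $r^{n+2}/\varepsilon\le Cr^{n/2-1}\|\nabla e\|_{L^2(B'')}$. Hence

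$$r^{n+6}\le C\varepsilon^2\int_{B(x,r)\cap\Omega}|\nabla e|^2 .$$

By Vitali's covering lemma, there are disjoint balls $B(x_i,r(x_i))$ with $r(x_i)>t$ whose fivefold enlargements cover the set in the statement. Its measure is therefore at most

$$C\sum_i r(x_i)^n\le Ct^{-6}\sum_i r(x_i)^{n+6}\le Ct^{-6}\varepsilon^2E^2 .\qquad\square$$

**Lemma 4.** *Let $\varepsilon$ be small, and let $\zeta\in H^1_0(\Omega)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $D$. Then, for all $t>0$,*

$$|\{x\in D:\ r(x)\le t\}|\le Ct\,\|\nabla\zeta\|^2 .$$

*Proof.* We adapt the truncation argument of [4]. Multiplying $\zeta$ by a fixed cut-off equal to $1$ on $K$, we may assume that it is supported in a fixed compact set $K'\subset\Omega$. We may also assume $D\ne\emptyset$. Then $V<\varepsilon$ somewhere in $K$. Since $0\le\Delta V\le M$, Harnack's inequality and the interior estimates give $\|D^2V\|_{L^{n+2}(K')}\le C$.

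The function $V_i=\partial_iV\in H^2_{\rm loc}$ satisfies

$$\Delta V_i=\varepsilon^{-1}F\chi_{\{z>0\}}V_i+(1-z)\,\partial_iF .$$

Multiply by $\zeta^2T(V_i)$, where $T$ is the truncation at $\pm2t$. Since $V_iT(V_i)\ge0$, we obtain

$$\int_{\{|V_i|<2t\}}\zeta^2|\nabla V_i|^2\le Ct\int\big(\zeta|\nabla\zeta||D^2V|+\zeta^2\big)\le Ct\|\nabla\zeta\|^2 .$$

The last step uses Hölder's inequality and the embedding $H_0^1\subset L^{2(n+2)/n}$. Now sum over $i$. On $D$ we have $|\nabla V|\le r$ and $|D^2V|^2\ge(\Delta V)^2/n\ge m^2/(16n)$, which proves the lemma. □

**Theorem 3.** *Assume (1) and (14). For small $\varepsilon$,*

$$\eta_\varepsilon\le C(\varepsilon E_\varepsilon)^{3/7}\min\{1,\ E_{2\varepsilon}/\varepsilon\}^{4/7}.$$

*In particular,*

$$c\,\eta_\varepsilon^{7/3}/\varepsilon\le E_\varepsilon\le\eta_\varepsilon,\qquad \eta_\varepsilon\le C\varepsilon^{-1/7}(E_\varepsilon+E_{2\varepsilon}). \tag{16}$$

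*Proof.* Apply the equality in (6) with $h(z)=\min\{1,(4z-2)^+\}$. Since $\varepsilon|\nabla z|^2\le C$ by (15), we get

$$\int_{\{z\ge3/4\}}(1-z)\,d\mu\le C\,|\{1/2<z<3/4\}|. \tag{17}$$

Together with (5), this gives $\eta^2\le C\int_D\varepsilon z\le C\int_Dr^2$. We split the last integral according to whether $r\le t$ or $r>t$. For $\zeta$ as in Lemma 4, Lemmas 3 and 4 yield

$$\eta^2\le Ct^3\|\nabla\zeta\|^2+Ct^{-4}\varepsilon^2E^2 .$$

Minimizing over $t>0$, we obtain

$$\eta\le C(\varepsilon E)^{3/7}\|\nabla\zeta\|^{4/7}. \tag{18}$$

A fixed cut-off equal to $1$ on $K$ is admissible and has $\|\nabla\zeta\|\le C$. The function $\zeta_\varepsilon$ is admissible as well. To bound its gradient, use (6) with $h(z)=(z-1/8)^+$, then (17), then Lemma 3 with $t=\sqrt{\varepsilon/8}$:

$$\varepsilon\int_{\{z>1/8\}}|\nabla z|^2\le\int_{\{z>1/8\}}(1-z)\,d\mu\le C|\{1/8<z<3/4\}|\le CE_\varepsilon^2/\varepsilon .$$

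This estimate at $2\varepsilon$, combined with (7), gives $\|\nabla\zeta_\varepsilon\|\le CE_{2\varepsilon}/\varepsilon$. Inserting the two choices of $\zeta$ in (18) proves the theorem. □

**Corollary 2.** *Assume (1), (14) and $|\Lambda|>0$. Then the estimator is efficient, and*

$$\limsup_{\varepsilon\to0}\ \eta_\varepsilon/E_\varepsilon\le C\operatorname{Per}(\Lambda)^{-2/3}<\infty .$$

*Proof.* We use the device of Modica and Mortola [9]. Let $G(t)=\int_0^t\sqrt{s(1-s)}\,ds$. By (5) and Lemma 1(d),

$$\int|\nabla G(z)|\le\Big(\int z(1-z)\Big)^{1/2}\|\nabla z\|\le m^{-1/2}\varepsilon^{-3/2}\eta^2 .$$

After extension by zero, $G(z)\to G(1)\chi_\Lambda$ in $L^1(\mathbb R^n)$. Lower semicontinuity of the total variation gives $\liminf\varepsilon^{-3/2}\eta^2\ge c\operatorname{Per}(\Lambda)$. This is positive by the isoperimetric inequality. Finally, (16) gives $\eta/E\le C(\varepsilon^{-3/2}\eta^2)^{-2/3}$. □

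## 5. Optimality of the estimates for a positive right-hand side

The bounds (16) are attained by thin contact sets. Let $\Omega=\{1<|x|<3\}$ if $n\ge2$, and $\Omega=(1,3)$ if $n=1$. Take $f=1$ and $\psi=0$, and write $\rho=|x|$.

For $0\le\sigma\le1/4$, let $U^\sigma$ be the radial $C^1$ function which vanishes for $2\le\rho\le2+\sigma$ and satisfies $\Delta U^\sigma=1$ elsewhere. It is comparable to $\operatorname{dist}(\rho,[2,2+\sigma])^2$. It solves the obstacle problem with its own boundary values, and these satisfy (1) with $\delta$ independent of $\sigma$.

**Theorem 4.** *For these data and small $\varepsilon$, the following statements hold, with positive constants depending only on $n$.*

(i) *If $\varepsilon^{5/7}\le\sigma\le c_0\varepsilon^{1/2}$, then*

$$c\,\varepsilon\sigma\le\eta_\varepsilon^2\le C\varepsilon\sigma,\qquad E_\varepsilon+E_{2\varepsilon}\le C\eta_\varepsilon^{7/3}/\varepsilon .$$

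(ii) *If $\sigma=\varepsilon^{5/7}$, then $\eta_\varepsilon\ge c\,\varepsilon^{-1/7}(E_\varepsilon+E_{2\varepsilon})$.*

(iii) *If $\sigma=0$, then $E_\varepsilon/\eta_\varepsilon\to1$ as $\varepsilon\to0$.*

Thus the first bound in (16) is attained, up to a constant, for every order of magnitude of $\eta_\varepsilon$ between $\varepsilon^{6/7}$ and $\varepsilon^{3/4}$. Neither the exponent $1/7$ nor the constant $1$ in $E_\varepsilon\le\eta_\varepsilon$ can be lowered.

*Proof.* Let $0\le\sigma\le c_0\sqrt\varepsilon$ and $\bar\sigma=\sigma+\varepsilon$. By uniqueness, $V=U_\varepsilon$ is radial. Since $\rho^{n-1}V'$ is nondecreasing, the set $I=\{\rho:V\le\varepsilon\}$ is an interval $[a,b]$. By Lemma 1(a),

$$[2,2+\sigma]\subset I\subset[3/2,5/2].$$

The error satisfies

$$-(\rho^{n-1}e')'=\rho^{n-1}\big(z-\chi_{[2,2+\sigma]}\big).$$

On each side of $I$, the function $\rho^{n-1}e'$ is constant and $0\le e\le\varepsilon$, so $|e'|\le C\varepsilon$ there. Integrating over $I$, and then over its subintervals, we obtain

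$$\int_Iz\,d\rho\le C\bar\sigma,\qquad|e'|\le C\bar\sigma\ \text{ in }I. \tag{19}$$

Let $\rho_0$ be a minimum point of $V$. Since $0\le\Delta V\le1$, we have $\varepsilon z(\rho)\ge\varepsilon z(\rho_0)-C(\rho-\rho_0)^2$. With (19), this gives $(\max z)^{3/2}\le C\bar\sigma/\sqrt\varepsilon$. Hence $z\le1/2$ when $c_0$ and $\varepsilon$ are small.

It follows that $-\Delta(\varepsilon z)\ge1/2$ in $(a,b)$. By comparison, $\varepsilon z\ge c(\rho-a)(b-\rho)$ there, and (19) yields $|I|\le C(\varepsilon\bar\sigma)^{1/3}$. Therefore

$$E_\varepsilon^2\le C\varepsilon^2+C\bar\sigma^2|I|\le C\varepsilon^2+C\varepsilon^{1/3}\bar\sigma^{7/3}. \tag{20}$$

On the other hand, (5), (19), $z\le1/2$ and $\Phi\ge0$ give

$$c\,\varepsilon\sigma\le\frac\varepsilon2\int_\Omega z\le\eta_\varepsilon^2\le\varepsilon\int_\Omega z\le C\varepsilon\bar\sigma. \tag{21}$$

If $\sigma\ge\varepsilon^{5/7}$, the right-hand side of (20) is at most $C(\varepsilon\sigma)^{7/3}/\varepsilon^2$. The same bound holds for $E_{2\varepsilon}^2$. This proves (i), and (ii) is a special case.

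If $\sigma=0$, then $z\not\equiv0$, since otherwise $V=U^0$ would vanish at $\rho=2$. Hence $\eta>0$. By (5) and (21),

$$0\le\eta^2-E^2=\int_\Omega U^0z\le C|I|^2\int_\Omega z\le C\varepsilon^{1/3}\eta^2 .$$

This proves (iii). □

**Remark 2.** The term $E_{2\varepsilon}$ cannot be removed from (16). Take the solution $u=U^0+\varepsilon-t$ with $0<t<\varepsilon$. Then $z\not\equiv0$, and on $\{z>0\}$ we have $e<t$ and $U_\varepsilon\ge\varepsilon-t$. Thus $E_\varepsilon^2\le t\,\eta_\varepsilon^2/(\varepsilon-t)$, so $\eta_\varepsilon/E_\varepsilon\to\infty$ as $t\to0$ with $\varepsilon$ fixed.

Finally, we show that Corollary 2 needs the hypothesis $|\Lambda|>0$, even for fixed smooth data.

**Theorem 5.** *Let $n\ge2$, let $\Omega$ be any smooth bounded domain, and let $\psi=0$. There exist $f\in C^\infty(\overline\Omega)$, arbitrarily close to $1$, and a smooth $g>0$, such that $\Lambda$ is a single point and $\limsup_{\varepsilon\to0}\eta_\varepsilon/E_\varepsilon=\infty$.*

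*Proof.* Assume $0\in\Omega$ and write $x=(x',x_n)$. Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,1]$ and $H=1$ on $[2,\infty)$. For a small $\rho_1>0$ and numbers $0<\rho_{k+1}\le\rho_k/4$ to be chosen, put

$$U(x)=\frac{x_n^2}2+\sum_{k\ge1}\exp(-1/\rho_k)\,H(|x'|/\rho_k),\qquad f=\Delta U,\qquad g=U|_{\partial\Omega}.$$

The series converges in every $C^l$ norm, and each of these norms tends to $0$ with $\rho_1$. The function $U$ solves the obstacle problem, and $\Lambda=\{0\}$.

Let $t_k=\sum_{j>k}\exp(-1/\rho_j)$ and $\varepsilon=(1+1/k)t_k$, with $k$ large. Then

$$U\le t_k\ \text{ on }S_k=\{x_n=0,\ |x'|\le\rho_k\},\qquad\{U<t_k\}\subset B(0,3\rho_{k+1}).$$

The function $\varepsilon z+e\in H^1_0(\Omega)$ is at least $\varepsilon-U\ge\varepsilon/(2k)$ on $S_k$. By Lemma 1, its gradient has norm at most $2\eta$. The trace inequality therefore gives $\varepsilon\le C_k\eta$, where $C_k$ depends only on $\Omega$, $k$ and $\rho_k$.

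A point has zero capacity when $n\ge2$. We can thus choose $\rho_{k+1}$ so small that some nonnegative $v\in H_0^1(\Omega)$ equals $1$ on $B(0,3\rho_{k+1})$ and satisfies $\|\nabla v\|\le1/(kC_k)$.

Where $z>0$ and $U\ge t_k$, we have $e\le t_k/k\le U_\varepsilon/k$. Using (4) twice, we conclude that

$$E^2=\int ez\,d\mu\le\frac{\eta^2}k+\varepsilon\int vz\,d\mu\le\frac{\eta^2}k+\varepsilon E\|\nabla v\|\le\frac{2\eta^2}k .\qquad\square$$
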